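# A Square-Root Law for the Error Floor of Exploitability Descent with $q$-Values in Fixed-Length Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When tabular exploitability descent takes projected steps along $q$-values, its regret bound contains an unspecified linear term. We show that this term is real and determine its worst-case size. Consider two-player zero-sum games with perfect recall and utilities in $[0,1]$. Suppose that the learner moves exactly $H$ times, and that the opponent can change the reach probability of each of the learner's information states by a factor of at most $\kappa$. Against pure best responses, with step sizes proportional to $1/\sqrt t$, the worst-case exploitability of the best iterate is $\Theta(\min\{1,(\kappa-1)\sqrt H\})$. When $H\to\infty$ and $(\kappa-1)\sqrt H\to\lambda$, this floor equals $\lambda/\sqrt{8\pi}$ to first order in $\lambda$, stays below $1$ for $\lambda<2\pi$, and tends to $1$ for $\lambda\ge\pi\sqrt{2\pi}$. These lower bounds use the uniform initial policy and sufficiently small steps. For late iterates, the same order of magnitude can be forced from every initial policy and for all vanishing, non-summable step sizes. If play may end early, $H$ replaces $\sqrt H$ in the order of the floor. Finally, no algorithm that accesses the game only through pure best responses and their $q$-values can eliminate the floor.

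## 1 Introduction

Reinforcement learning evaluates an action by its $q$-value, the expected return given that the current state has been reached. Solvers for imperfect information games usually use counterfactual values, which also carry the probability that chance and the opponent lead to that state [Zinkevich et al., 2007]. At each state the two differ by a positive factor. Since $q$-values are easier to estimate, it is natural to ask what is lost by dropping this factor.

Exploitability descent (ED) poses the question in a clean form [Lockhart et al., 2019]. It repeatedly computes a best response to the current policy and takes an ascent step against it. With counterfactual values and $\ell_2$ projections it is an instance of CFR-BR [Johanson et al., 2012], and its best iterate approaches an optimal policy. The same was first claimed for $q$-values. After a correction to the analysis of Srinivasan et al. [2018], the claim was withdrawn and an $O(T)$ term was added to the regret bound. The corrected paper leaves convergence undecided. It also reports plateaus in experiments, and suggests numerical problems at unreached states as a possible cause.

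In this paper, we show that plateaus occur in exact arithmetic with every state reachable, and we find how high they can be. The relevant parameter is the *distortion* $\kappa$, the largest factor by which the opponent can change a reach probability. If the learner always makes $H$ decisions, the worst-case floor has order $\min\{1,(\kappa-1)\sqrt H\}$. The square root appears because the dropped factors form a bounded martingale, and the leading constant comes from the theorem of Mertens and Zamir [1977] on its maximal variation. In long games the floor fills the whole utility range at a finite value of $(\kappa-1)\sqrt H$. For example, there is a game with $\kappa=1.01$ and utilities in $[0,1]$ in which ED, started uniformly with small steps against pure best responses, never produces a policy with exploitability below $0.99$.

The closest upper bound we know is that of Fu et al. [2022] for counterfactual regret minimization with time-varying weights. Its non-vanishing term sums the relative spread of the weights over all information states, which here gives order $|\mathcal S|(1-1/\kappa)$. Our bounds do not depend on the number of states, and we match them with weights that the game and its best responses generate themselves.

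Other work gives conditions under which $q$-values suffice. Local regret minimization works when transitions are fixed [Even-Dar et al., 2009], and D'Amico-Wong et al. [2024] apply $Q$-learning updates where transitions are found to be stationary. Liu et al. [2024] prove best-iterate convergence of regularized self-play when the dropped factors are both bounded and slowly varying. A best responder can change them abruptly, and we quantify what boundedness alone gives. Our smallest example is similar in spirit to the nonsmooth counterexamples for sign descent of Karimireddy et al. [2019].

## 2 Background and Terminology

All games are finite two-player zero-sum extensive-form games with perfect recall. We follow one player, the **learner**, whose utilities lie in $[0,1]$. It has information states $\mathcal S$, each with between $1$ and $|\mathcal A|$ actions. Let $v(\pi,b)$ be its expected utility when it plays $\pi$ and the opponent plays $b$, and let $v^*$ be the value of the game. The **exploitability** of $\pi$ is
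$$\operatorname{expl}(\pi)=v^*-\min_b v(\pi,b).$$
NashConv is the sum of the two players' exploitabilities, so our lower bounds apply to it as well.

The **normalizer** $B_b(s)$ is the sum, over histories in $s$, of the opponent's and chance's contribution to the reach probability. The $q$-value $q_{\pi,b}(s,a)$ is the counterfactual value of $a$ at $s$ divided by $B_b(s)$. Equivalently, it is the expected utility conditional on reaching $s$, when the learner plays to reach $s$, takes $a$, and then follows $\pi$.

### 2.1 Exploitability Descent with $q$-Values

Given a sequence $(\pi^t,b^t)$, write $B^t=B_{b^t}$, $q^t=q_{\pi^t,b^t}$ and $v^t(s)=\sum_a\pi^t(s,a)q^t(s,a)$. The **regret** and the **average local regret** are
$$R_T=\max_\pi\sum_{t=1}^T\big(v(\pi,b^t)-v(\pi^t,b^t)\big),\qquad r_T=\max_{s,a}\Big(\frac1T\sum_{t=1}^T\big(q^t(s,a)-v^t(s)\big)\Big)^+ .$$

A **run** of TabularED$(q,\ell_2)$ with step sizes $\alpha^t>0$ is a sequence in which $b^t$ is a pure best response to $\pi^t$, with ties broken arbitrarily, and
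$$\pi^{t+1}(s)=\Pi_{\ell_2}\big(\pi^t(s)+\alpha^tq^t(s,\cdot)\big)\qquad\text{for all }s\in\mathcal S .$$
Here $\Pi_{\ell_2}$ is Euclidean projection onto the simplex. Step sizes are **diminishing** if $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$.

Some policy earns at least $v^*$ against the average opponent, so every run has $\min_{t\le T}\operatorname{expl}(\pi^t)\le R_T/T$. If $\alpha^t=\alpha^1/\sqrt t$, the regret bound for projected gradient ascent [Zinkevich, 2003] gives
$$r_T\le\big(1/\alpha^1+\alpha^1|\mathcal A|\big)/\sqrt T. \tag{1}$$

### 2.2 Distortion and the Error Floor

Let $\kappa>1$ and $\tau=(\kappa-1)/(\kappa+1)$. A game has **distortion** at most $\kappa$ if
$$0<B_b(s)\le\kappa B_{b'}(s)\qquad\text{for all }s\in\mathcal S\text{ and all opponent policies }b,b'.$$
It has **fixed length** $H$ if the learner moves exactly $H$ times on every play. It has **length at most** $H$ if the learner never moves more than $H$ times.

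**Definition 1.** The **error floor** $F(\kappa,H)$ is the supremum of $\inf_{t\ge1}\operatorname{expl}(\pi^t)$ over all games of fixed length $H$ and distortion at most $\kappa$, all $\alpha^1>0$, and all runs from the uniform policy with $\alpha^t=\alpha^1/\sqrt t$. The floor $\bar F(\kappa,H)$ is the same supremum over games of length at most $H$.

The factor $\alpha^1$ is a choice of units. The schedule $t^{-1/2}$ of Lockhart et al. generates the same iterates when utilities are multiplied by $\alpha^1$. Thus the floor is the worst-case error of their algorithm as a fraction of the utility range.

### 2.3 Variation of Bounded Martingales

Let $V_H$ be the supremum of $\sum_{h=1}^H\mathbb E|M_h-M_{h-1}|$ over martingales $M_0,\dots,M_H$ with values in $[0,1]$. Orthogonality of increments and Cauchy–Schwarz give $V_H\le\sqrt H/2$.

Mertens and Zamir [1977] proved that the supremum over martingales with $M_0=1/2$ is $(1+o(1))\sqrt{H/(2\pi)}$. Any martingale becomes one of these, one step longer, if we replace $M$ by $1-M$ on a fair coin flip and prepend the value $1/2$. Hence
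$$V_H\le(1+o(1))\sqrt{H/(2\pi)}. \tag{2}$$

## 3 The Error Floor

We begin with a small example, then bound the linear term, and then show how much of the bound ED actually suffers. Proofs are deferred to Appendix A.

### 3.1 A Game with One Decision

In the **coin game** $C(p,\eta)$, the opponent hides $b\in\{+1,-1\}$. The learner sees a signal $\sigma$ that equals $b$ with probability $p$ and $-b$ otherwise. It then *follows* the signal by guessing $\sigma$, or *contradicts* it by guessing $-\sigma$. A wrong guess pays $0$. A right guess pays $1-\eta$ if the learner followed and $1$ if it contradicted. For $p=\kappa/(\kappa+1)$ the distortion is $\kappa$.

**Theorem 1.** *Let $p=\kappa/(\kappa+1)$ and $0<\eta<\tau$. In $C(p,\eta)$ it is optimal always to follow the signal. Every run with diminishing step sizes, from any initial policy, converges to the policy that always contradicts it. The exploitability of this limit is $\tau-p\eta$.*

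A $q$-value against a pure best response is computed with the coin already known, so it gives the signal no credit for being informative. The small bonus $\eta$ then decides the outcome, even if ED starts at the optimum. The missing information cannot be recovered by changing the update.

**Theorem 2.** *Consider a possibly randomized algorithm whose only access to the game is to submit policies and receive a pure best response together with all $q$-values against it. Let $p=\kappa/(\kappa+1)$, and let ties be broken toward $b=+1$. For any number of queries, the output has expected exploitability at least $\tau/2$ in $C(p,0)$ or in $C(1-p,0)$.*

**Remark 1.** The bound of Lockhart et al. assumes positive action probabilities. This does not remove the linear term. In $C(p,0)$, a run from the uniform policy with $\alpha^t\le1/2$ keeps all probabilities in $[1/4,3/4]$, and every iterate has exploitability at least $\tau/2$ (Appendix A.1).

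### 3.2 Regret Bounds

The next result holds against arbitrary opponents. It therefore also covers self-play with the state-local updates of Srinivasan et al. [2018, Theorem 2]. Define
$$U(\kappa,2k)=1-\kappa^{-k},\qquad U(\kappa,2k+1)=1-(1-\tau)\kappa^{-k}.$$

**Theorem 3.** *Let $(\pi^t,b^t)$ be any sequence of policies in a game of distortion at most $\kappa$.*

*(a) If the game has fixed length $H$, then*
$$\frac{R_T}T\le\frac{\kappa-1}4(1+2V_H)+Hr_T\le\frac{\kappa-1}4(1+\sqrt H)+Hr_T.$$

*(b) If the game has length at most $H$, then $R_T/T\le U(\kappa,H)+(H+1)r_T$.*

### 3.3 Matching Lower Bounds

**Case: fixed length.** Our main theorem shows that ED against best responses attains the order of Theorem 3(a), even at its best iterate.

**Theorem 4 (Square-root law).** *(a) For all $\kappa>1$ and $H\ge1$,*
$$\tfrac1{10}\min\{1,\tau\sqrt H\}\le F(\kappa,H)\le\min\{1,2\tau\sqrt H\}.$$

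*(b) Let $H\to\infty$ with $(\kappa_H-1)\sqrt H\to\lambda\in(0,\infty)$. Then every limit point $f$ of $F(\kappa_H,H)$ satisfies*
$$\sin\Big(\min\Big\{\frac{\lambda}{\sqrt{8\pi}},\frac\pi2\Big\}\Big)\le f\le\min\Big\{\frac{\lambda}{\sqrt{8\pi}},\ \sin\Big(\min\Big\{\frac\lambda4,\frac\pi2\Big\}\Big)\Big\}.$$

The two sides of (b) agree up to $O(\lambda^3)$, so the constant $1/\sqrt{8\pi}$ is exact. They also place the onset of complete failure between $\lambda=2\pi\approx6.28$ and $\lambda=\pi\sqrt{2\pi}\approx7.87$. Since $F$ is nondecreasing in $\kappa$, taking $\lambda=8$ gives the following.

**Corollary 1.** *For every fixed $\kappa>1$, $F(\kappa,H)\to1$ as $H\to\infty$.*

**Case: variable length.** When play can end before the learner's next turn, probability leaks out of the tree. The normalizers need no longer form a martingale, and the error can grow linearly in $H$.

**Theorem 5.** *For all $\kappa>1$ and $H\ge1$,*
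$$\frac{\kappa}{\kappa+1}\big(1-\kappa^{-H}\big)\le\bar F(\kappa,H)\le U(\kappa,H)\le1-\kappa^{-H}.$$
*In particular, $\bar F(\kappa,1)=\tau$ and $\bar F(\kappa,2)=1-1/\kappa$.*

Padding a short play with extra turns does not reduce this case to the previous one. The new information states reveal that play has ended, and their distortion can be unbounded.

**Case: arbitrary initial policies.** The lower bounds in Theorems 4 and 5 hold from the uniform policy, for all step sizes below a constant that depends on the game. For late iterates, both conditions can be relaxed at the cost of a constant factor.

**Theorem 6.** *For all $\kappa>1$ and $H\ge1$, there is a game of fixed length $H$ and distortion at most $\kappa$ in which every run with diminishing step sizes, from any initial policy, satisfies*
$$\liminf_{t\to\infty}\operatorname{expl}(\pi^t)\ge\tfrac1{30}\min\{1,\tau\sqrt H\}.$$
*With length at most $H$, the same holds with lower bound $(1-\kappa^{-H})/6$.*

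### 3.4 Discussion

The lower bounds in Section 3.3 share one design. The learner repeatedly chooses whether to stop or go on, while a hidden type determines its observations and payoffs. If the learner will stop at its next turn, going on looks no better than stopping now when the types are weighted equally. Under the correct posterior weights it is slightly better on average, and these gains add up along a play. A separate guessing game forces the best responder to use all types equally often, so ED sees the equal weights and stops at once.

These games can be very large, and they contain duplicated actions. Standard poker benchmarks have unbounded distortion, so our upper bounds do not predict the plateaus observed there. Our examples do show that neither unreached states nor rounding errors are needed for a plateau.

## 4 Conclusion

The linear term in the regret of TabularED$(q,\ell_2)$ against pure best responses cannot be removed. Its worst-case coefficient has order $\min\{1,(\kappa-1)\sqrt H\}$ in games of fixed length, and $\min\{1,(\kappa-1)H\}$ when play may end early. Keeping reach probabilities within a constant factor therefore gives no nontrivial guarantee that is uniform in the length of the game.

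Two constants remain undetermined: the threshold between $2\pi$ and $\pi\sqrt{2\pi}$ in Theorem 4, and the exact value of $\bar F(\kappa,H)$ for $H\ge3$.

# Appendix

## A Proofs

### A.1 The Coin Game

Let $x_\sigma$ be the probability of following signal $\sigma$. Then
$$v(\pi,b)=p(1-\eta)x_b+(1-p)(1-x_{-b}),$$
so $v(\pi,b)-v(\pi,-b)=(1-p\eta)(x_b-x_{-b})$. Thus $b$ is a best response exactly when $x_b\le x_{-b}$.

Against $b$, the $q$-values of (follow, contradict) are $(1-\eta,0)$ at signal $b$ and $(0,1)$ at signal $-b$. One update is therefore
$$x_b\leftarrow\min\{1,\,x_b+\alpha^t(1-\eta)/2\},\qquad x_{-b}\leftarrow\max\{0,\,x_{-b}-\alpha^t/2\}. \tag{3}$$
Against a uniform coin the learner earns $p(1-\eta)\bar x+(1-p)(1-\bar x)$, where $\bar x=(x_++x_-)/2$. A policy with $x_+=x_-$ earns this amount against both coins. Hence $v^*=\max\{p(1-\eta),1-p\}$.

*Proof of Theorem 1.* We have $p(1-\eta)-(1-p)=\tau-p\eta>0$. So always following is optimal, and always contradicting has the stated exploitability.

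Let $\Phi=x_+^2+x_-^2$. Since $x_b\le x_{-b}$ and $\Phi\le2x_{-b}$, update (3) gives
$$\Phi^{t+1}\le\Phi^t+\alpha^t\big((1-\eta)x_b-x_{-b}\big)+\frac{(\alpha^t)^2}2\le\Big(1-\frac{\eta\alpha^t}2\Big)\Phi^t+\frac{(\alpha^t)^2}2 .$$
Fix $\zeta\in(0,1)$. Once $\alpha^t\le\eta\zeta$, we have $\Phi^{t+1}-\zeta\le(1-\eta\alpha^t/2)(\Phi^t-\zeta)$. As $\sum_t\alpha^t=\infty$, this implies $\limsup_t\Phi^t\le\zeta$. Hence $\Phi^t\to0$. ∎

*Proof of Theorem 2.* Neither the best responses nor the $q$-values depend on $p$, so the output has the same distribution in both games. By the payoff against the uniform coin, its exploitability is at least $\tau(1-\bar x)$ in $C(p,0)$ and at least $\tau\bar x$ in $C(1-p,0)$. These bounds sum to $\tau$. ∎

For Remark 1, take $\eta=0$ and $\alpha^t\le1/2$ in (3). The smaller coordinate rises by at most $1/4$ and the larger falls by the same amount. By induction $\bar x=1/2$ and both coordinates stay in $[1/4,3/4]$. The exploitability is at least $\tau(1-\bar x)=\tau/2$.

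### A.2 Upper Bounds

Fix $T$, put $r=r_T$, and let $\pi^*$ be a pure policy attaining $R_T$. Let $\mathcal S_h$ be the set of states at which the learner makes its $h$-th move, having followed $\pi^*$ so far. By perfect recall these sets form the levels of a forest, and $\sum_{s\in\mathcal S_h}B^t(s)\le1$.

*Proof of Theorem 3(a).* Because the length is fixed, $\sum_{s\in\mathcal S_1}B^t(s)=1$, and the normalizer of each state in $\mathcal S_h$ with $h<H$ is the sum of those of its children.

For $s\in\mathcal S_H$ let $w(s)=\min_{t\le T}B^t(s)$. For the other states of the forest, let $w(s)$ be the sum of $w$ over the leaves below $s$. Let $w_0$ be the sum over all leaves.

Draw $t$ uniformly from $\{1,\dots,T\}$. Independently draw a leaf $s_H$ with probability $w(s_H)/w_0$, and let $s_1,\dots,s_H$ be the path to it. For $1\le h\le H$, define
$$L_h=\frac{B^t(s_h)}{w(s_h)},\qquad X_h=v^t(s_h),\qquad Y_h=q^t(s_h,\pi^*(s_h)),$$
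and set $L_0=1/w_0$ and $Y_0=v(\pi^t,b^t)$. Let $\mathcal F_h$ be generated by $t,s_1,\dots,s_h$.

Additivity of the normalizers makes $(L_h)$ a martingale. Since $L_H\in[1,\kappa]$, every $L_h$ lies in $[1,\kappa]$. Since $L_0$ is constant, $\|L_H-L_0\|_2\le(\kappa-1)/2$. We also have
$$Y_{h-1}=\mathbb E\Big[\frac{L_h}{L_{h-1}}X_h\,\Big|\,\mathcal F_{h-1}\Big],\qquad \mathbb EY_h\le\mathbb EX_h+r,\qquad \frac{R_T}T=\mathbb E\Big[\frac{L_H}{L_0}Y_H\Big]-\mathbb EY_0. \tag{4}$$
The first relation expands a value over the learner's next state. The second holds because $s_h$ is independent of $t$. The third expands the value of $\pi^*$ over the learner's last state.

For $i<j$ the ratio $L_j/L_i$ has mean $1$. So for any random variable $X\in[0,1]$,
$$\Big|\mathbb E\Big[\frac{L_j}{L_i}X\Big]-\mathbb EX\Big|=\Big|\mathbb E\Big[\frac{L_j-L_i}{L_i}\Big(X-\frac12\Big)\Big]\Big|\le\frac12\,\mathbb E|L_j-L_i| .$$
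Applying this to (4) and summing over $h$ gives
$$\frac{R_T}T\le\frac12\,\mathbb E|L_H-L_0|+\frac12\sum_{h=1}^H\mathbb E|L_h-L_{h-1}|+Hr\le\frac{\kappa-1}4+\frac{\kappa-1}2V_H+Hr.\qquad∎$$

*Proof of the upper bounds in Theorem 4.* By (1) and Theorem 3(a), $F(\kappa,H)\le(\kappa-1)(1+2V_H)/4$. If $\tau\le1/2$, then $\kappa-1\le4\tau$ and this is at most $2\tau\sqrt H$. If $\tau>1/2$, the bound $F\le1$ suffices. This proves the upper bound in (a), and (2) gives $f\le\lambda/\sqrt{8\pi}$ in (b).

For the sine bound, let $\varphi(y)=\arcsin\sqrt y$. If $Z\ge0$ has mean $1$ and $X\in[0,1]$, Cauchy–Schwarz gives the standard Bhattacharyya inequality
$$\mathbb E\sqrt Z\le\sqrt{\mathbb E[ZX]\,\mathbb EX}+\sqrt{\mathbb E[Z(1-X)]\,\mathbb E[1-X]}=\cos\big(\varphi(\mathbb E[ZX])-\varphi(\mathbb EX)\big).$$
Also $\arccos\mathbb E\sqrt Z=2\arcsin(\|\sqrt Z-1\|_2/2)$. For $Z=L_j/L_i$ we have $|\sqrt Z-1|\le|L_j-L_i|/2$, and therefore
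$$|\varphi(\mathbb E[ZX])-\varphi(\mathbb EX)|\le(1+o(1))\,\|L_j-L_i\|_2/2 .$$
Here $o(1)$ depends only on $\kappa$ and vanishes as $\kappa\to1$.

Orthogonality of increments gives $\sum_h\|L_h-L_{h-1}\|_2\le\sqrt H(\kappa-1)/2$. Chaining through (4), we obtain
$$\varphi\Big(\mathbb E\Big[\frac{L_H}{L_0}Y_H\Big]\Big)-\varphi(\mathbb EY_0)\le(1+o(1))\frac{(\kappa-1)(\sqrt H+1)}4+H\omega(r),$$
where $\omega$ is the modulus of continuity of $\varphi$. For a fixed game and run, the last term vanishes as $T\to\infty$. Finally, $\sin^2y-\sin^2y'\le\sin(y-y')$ for $0\le y'\le y\le\pi/2$. Hence $f\le\sin(\min\{\lambda/4,\pi/2\})$. ∎

*Proof of Theorem 3(b).* We use a hybrid argument like the one for group privacy [Dwork and Roth, 2014]. Write $\mathbb E_t$ for the average over $t\le T$. Let $W_h$ be the average value against $b^t$ of the policy that follows $\pi^*$ for $h$ moves and $\pi^t$ afterwards. Then $R_T/T=W_H-W_0$.

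Put $A^t(s)=q^t(s,\pi^*(s))-v^t(s)$. Consecutive hybrids differ only at the $h$-th move, so $W_h-W_{h-1}=P-M$, where
$$P=\sum_{s\in\mathcal S_h}\mathbb E_t\big[B^t(s)A^t(s)^+\big],\qquad M=\sum_{s\in\mathcal S_h}\mathbb E_t\big[B^t(s)A^t(s)^-\big].$$
From $A^t(s)^-\le v^t(s)$ and $A^t(s)^+\le1-v^t(s)$ we get $M\le W_{h-1}$ and $P\le1-W_{h-1}$. With $\underline B(s)=\min_{t\le T}B^t(s)$,
$$P\le\kappa\sum_{s\in\mathcal S_h}\underline B(s)\,\mathbb E_tA^t(s)^+\le\kappa\sum_{s\in\mathcal S_h}\underline B(s)\big(\mathbb E_tA^t(s)^-+r\big)\le\kappa(M+r).$$
These facts imply three inequalities:
$$W_h\le\kappa(W_{h-1}+r),\qquad W_h\le W_{h-1}+\tau+2r,\qquad 1-W_h\ge\frac{1-W_{h-1}}\kappa-r .$$
The second uses $(\kappa+1)(P-M)=2(P-\kappa M)+(\kappa-1)(P+M)$.

Let $k=\lfloor H/2\rfloor$. The first inequality gives $W_k\le\kappa^k(W_0+kr)$. The third gives $1-W_H\ge\kappa^{-k}(1-W_{H-k})-kr$. If $H$ is even, combine these directly. If $H$ is odd, link them with one use of the second inequality. In both cases $W_H-W_0\le U(\kappa,H)+(H+1)r$. ∎

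### A.3 From Stopping Problems to Games

We first reduce the lower bounds to a problem with no dynamics.

**Definition 2.** A **stopping problem** with parameters $(\kappa,H)$ has types $c\in\mathbb Z_N$, where $N\ge2$, and a finite forest with roots at depth $1$ and no node deeper than $H$. Each node $s$ has weights $B_s(c)>0$, stop payoffs $X_s(c)\in[0,1]$, and exit payoffs $E_s(c)\in[0,1]$. With $s'$ ranging over the children of $s$, we require
$$\frac1N\sum_c\sum_{s\text{ root}}B_s(c)=1,\qquad\sum_{s'}B_{s'}(c)\le B_s(c),\qquad B_s(c)\le\kappa B_s(c').$$
It has **fixed length** if all leaves have depth $H$ and the middle condition is an equality at all other nodes.

Play starts with type $c$ at root $s$ with probability $B_s(c)/N$. At node $s$, *stop* pays $X_s(c)$. The action *go* moves to child $s'$ with probability $B_{s'}(c)/B_s(c)$, and otherwise ends play with payoff $E_s(c)$. Let $Y_s(c)$ be the expected payoff for type $c$ of going once from $s$ and then stopping. Let $V_{\rm stop}$ and $V_{\rm go}$ be the expected payoffs of always stopping and always going.

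**Definition 3.** A stopping problem is a **trap** if
$$\sum_cY_s(c)\le\sum_cX_s(c)\qquad\text{at every node }s. \tag{5}$$
Its **gap** is $V_{\rm go}-V_{\rm stop}$.

**Lemma 1.** *Suppose a trap with parameters $(\kappa,H)$ has gap $g$, and let $\zeta>0$.*

*(a) There are a game and a constant $\bar\alpha>0$ such that every run from the uniform policy with all $\alpha^t\le\bar\alpha$ has $\operatorname{expl}(\pi^t)\ge g-\zeta$ for every $t$.*

*(b) If $N=2$, there is a game in which every run with diminishing step sizes, from any initial policy, has $\operatorname{expl}(\pi^t)\ge g/3-\zeta$ for all large $t$.*

*Both games have distortion at most $\kappa$ and length at most $H$. They have fixed length $H$ if the trap does.*

*Proof.* **Making the trap strict.** Take a small $\eta\in(0,1/H)$. At depth $h$, replace $X_s$ by $(1-\eta H)X_s+\eta(H-h+1)$ and $E_s$ by $(1-\eta H)E_s+\eta(H-h)$. Payoffs remain in $[0,1]$, the gap falls by at most $2\eta H$, and now
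$$\frac1N\sum_c\big(Y_s(c)-X_s(c)\big)\le-\eta. \tag{6}$$

**The game.** Its parameters are $\varepsilon\in(0,1)$ and positive integers $m,n$. The opponent secretly chooses $b\in\mathbb Z_N$. Chance then selects one of two branches.

- With probability $\varepsilon$, the learner must guess $b$. It has $m$ copies of each guess, and earns $1$ if right and $0$ if wrong.
- With probability $(1-\varepsilon)B_s(b+\ell)/N$, for each shift $\ell\in\mathbb Z_N$ and root $s$, the learner plays the stopping problem from $s$ with type $b+\ell$. It sees $\ell$ and the current node. It has one go action and $n$ copies of stop.

The normalizer is $\varepsilon$ at the guessing state and $(1-\varepsilon)B_s(b+\ell)/N$ at state $(\ell,s)$. Mixed opponent policies give convex combinations of these values, so the distortion is at most $\kappa$.

For a trap of fixed length, follow each guess or stop with one-action turns until the learner has moved $H$ times. These turns reveal nothing new, so they inherit the normalizer of the preceding state.

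Guessing uniformly and always going earns $\varepsilon/N+(1-\varepsilon)V_{\rm go}$ against every $b$. Now suppose $\pi$ goes with probability at most $\rho$ at every state. Conditional on the second branch, its payoff against each $b$ is within $\rho$ of $V_{\rm stop}$. Evaluating $\pi$ against a uniform $b$ gives
$$\operatorname{expl}(\pi)\ge(1-\varepsilon)(g-2\eta H-\rho). \tag{7}$$
It remains to keep the go probabilities below a small $\rho\le\eta/2$.

**A drift bound.** Let $x^t$ be the go probability at $(\ell,s)$, and let $A^t$ be the $q$-value of go minus that of stop. If the copies of stop have equal probabilities, they keep them, and the projection gives
$$x^{t+1}=\min\Big\{1,\Big(x^t+\frac n{n+1}\alpha^tA^t\Big)^+\Big\}. \tag{8}$$

Call a time interval **balanced** if, for every subinterval $I$ and every $b$,
$$\Big|\sum_{i\in I}\alpha^i\big(\mathbf 1[b^i=b]-1/N\big)\Big|\le2/m .$$
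Suppose $[t_0,t)$ is balanced, and that throughout it the children of $(\ell,s)$ have go probabilities at most $\rho$. Then $A^i\le Y_s(b^i+\ell)-X_s(b^i+\ell)+\rho$. By (6) and $|Y_s-X_s|\le1$, every subinterval $I$ satisfies
$$\sum_{i\in I}\alpha^iA^i\le\frac{2N}m-\frac\eta2\sum_{i\in I}\alpha^i .$$
Unroll (8) from the last time in $(t_0,t]$ at which $x$ is zero, or from $t_0$ if there is none. Since $1/2\le n/(n+1)\le1$, this yields
$$x^t\le\frac{2N}m+\Big(x^{t_0}-\frac\eta4\sum_{i=t_0}^{t-1}\alpha^i\Big)^+. \tag{9}$$
Below, $Z_b^t$ denotes the total probability of the copies of guess $b$.

**Part (a).** Take $\varepsilon$ small, and set
$$\rho=\min\Big\{\frac\eta2,\frac{\varepsilon}{4N^2}\Big\},\qquad m=n\ge\frac{2N+1}\rho,\qquad\bar\alpha=\frac1{2mN^2}.$$
We show by induction that all go probabilities are at most $\rho$, that copies of the same guess have equal probabilities, and that
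$$Z_b^t=\frac1N+m\sum_{i<t}\alpha^i\Big(\mathbf 1[b^i=b]-\frac1N\Big)\le\frac1N+\frac1{N^2}. \tag{10}$$
All three hold for the uniform policy. Assume they hold through time $t$.

Since $b^t$ is a best response, $\varepsilon Z^t_{b^t}\le\varepsilon\min_bZ_b^t+2\rho$. Hence $Z^t_{b^t}\le1/N+1/(2N^2)$.

At the guessing state, the ascent step followed by projection onto the affine hull of the simplex adds $\alpha^t(\mathbf 1[b^t=b]-1/N)$ to each copy of guess $b$. Only the total for $b^t$ rises, and by at most $1/(2N^2)$. So every new total is at most $1/N+1/N^2$. The totals sum to $1$, so each is also at least $1/N^2$. The affine projection therefore lies in the simplex and is the actual update. This proves (10) at time $t+1$.

By (10), the interval $[1,t+1)$ is balanced. Then (9) gives $x^{t+1}\le2N/m+1/(m+1)\le\rho$ at every state, which completes the induction. Part (a) follows from (7) when $\eta$ and $\varepsilon$ are small enough.

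**Part (b).** Take $\varepsilon=2/3$, $n=1$, $\rho=\eta/2$ and $m\ge4/\rho$. The second branch contributes between $0$ and $1/3$ to the value. The best-response condition thus gives $Z^t_{b^t}-Z^t_{1-b^t}\le1/2$, so $Z^t_{1-b^t}\ge1/4$.

The copies of a guess may now have unequal probabilities. Let $z_b^t$ be the largest probability of a copy of $b$. The projection subtracts a common threshold $\mu\in[0,\alpha^t]$ and truncates at zero. So every copy of $b^t$ rises by $\alpha^t-\mu$, and every other copy falls by at most $\mu$. Once $\alpha^t\le1/(4m)$, the largest copy of $1-b^t$ falls by exactly $\mu$.

For all large $t$, therefore, $z_0^t-z_1^t$ changes by exactly $\alpha^t(\mathbf 1[b^t=0]-\mathbf 1[b^t=1])$. Moreover $K_b^t=mz_b^t-Z_b^t\ge0$ is eventually nonincreasing, so it converges. Hence
$$m(z_0^t-z_1^t)=Z_0^t-Z_1^t+K_0^t-K_1^t$$
eventually stays in an interval of length $3$. All sufficiently late time intervals are thus balanced.

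Apply (9) to the leaves, then to their parents, and so on. Since $\sum_t\alpha^t=\infty$, every go probability is eventually at most $4/m\le\rho$. Part (b) follows from (7) when $\eta$ is small enough. ∎

**Remark 2.** Ties play no role in part (a). Fix the step sizes and add a constant in $[0,\rho\varepsilon]$ to all utilities that follow each choice $b$. The updates against each $b$ are unchanged, the best-response inequality in the proof still holds, and (7) loses at most $\rho\varepsilon$. Only countably many policies can be reached by finitely many such updates. So for almost every choice of the constants, the best response is unique at every iteration.

### A.4 Three Traps

Condition (5) is preserved by increasing affine maps of the payoffs. We may therefore build a trap with payoffs in any interval and divide its gap by the length of that interval.

**Lemma 2.** *There is a fixed-length trap with two types and gap at least $\frac3{28}\min\{1,\tau\sqrt H\}$.*

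*Proof.* Label the types $c=\pm1$. Let $k=\lceil2\sqrt H\rceil\le3\sqrt H$ and $\gamma=\tau/k$. The nodes at depth $h$ are the strings $(\xi_1,\dots,\xi_h)\in\{\pm1\}^h$. Let $S_h$ be the walk from $0$ with these steps, frozen when it reaches $\pm k$. Let $n_h$ count the indices $1\le j\le h$ with $|S_{j-1}|<k$. Set
$$B_s(c)=2^{-h}(1+c\gamma S_h),\qquad X_s(c)=\frac{1-c\xi_h+\gamma n_h}2,\qquad E_s(c)=\frac{1+\gamma n_h}2 .$$
The root weights of each type sum to $1$, and each internal node's weight is the sum of its children's weights. Weight ratios are at most $(1+\tau)/(1-\tau)=\kappa$.

The average of $X_s$ over types is $(1+\gamma n_h)/2$. At leaves and at frozen nodes, $Y_s(c)$ equals this number. At all other nodes,
$$Y_s(c)=\frac12\Big(1-\frac\gamma{1+c\gamma S_h}+\gamma(n_h+1)\Big).$$
The average of $1/(1+c\gamma S_h)$ over $c$ is $1/(1-\gamma^2S_h^2)\ge1$, so (5) holds.

Direct calculation gives $V_{\rm stop}=1/2$ and $V_{\rm go}=(1+\gamma\,\mathbb En_H)/2$, where the expectation is over uniform signs. By Kolmogorov's inequality, the walk freezes with probability at most $H/k^2\le1/4$. Hence $\mathbb En_H\ge3H/4$. Payoffs lie in $[0,1+\gamma H/2]$, so the rescaled gap is at least
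$$\frac34\cdot\frac{\tau H}{2k+\tau H}\ge\frac34\cdot\frac{\tau\sqrt H}{6+\tau\sqrt H}\ge\frac3{28}\min\{1,\tau\sqrt H\}.\qquad∎$$

The next trap gives each type its own martingale, namely the conditional probability that a sum of independent variables ends up positive. Martingales of this kind underlie the Mertens–Zamir constant; see also De Meyer [1998]. We let the bias of the summands drift with depth, so that the stop payoffs can climb across the utility range.

**Lemma 3.** *Fix $\theta\in(0,\pi/2)$. As $H\to\infty$, there are fixed-length traps with $\kappa=1+\theta\sqrt{8\pi/H}$ and gap at least $\sin\theta-o(1)$.*

*Proof.* **One martingale.** Put $\delta=\theta\sqrt{8\pi/H}$. For $x\in[0,1]$, define
$$u(x)=\frac{1+\sin(\theta(2x-1))}2,\qquad\sigma(x)=\sqrt{u(x)(1-u(x))}\ge\frac{\cos\theta}2 .$$
Then $u'=2\theta\sigma$ and $u(1)-u(0)=\sin\theta$. Write $u_h=u(h/H)$ and $\sigma_h=\sigma(h/H)$.

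Let $\xi_1,\dots,\xi_H$ be independent Bernoulli variables with means $u_h$. Define
$$S=\frac1{\sqrt H}\sum_{h=1}^H\frac{u_h-\xi_h}{\sigma_h},\qquad L_h=1+\delta\Pr(S>0\mid\xi_1,\dots,\xi_h),\qquad D_h=\sum_{j=1}^h\mathbb E\Big[\frac{L_j}{L_{j-1}}(u_j-\xi_j)\Big].$$
We claim that
$$\max_{h\le H}|D_h-(u_h-u_0)|\to0. \tag{11}$$

Since $L_j$ is nonincreasing in $\xi_j$, we have $\mathbb E[L_j(u_j-\xi_j)\mid\xi_1,\dots,\xi_{j-1}]\ge0$. Also $1\le L_{j-1}\le1+\delta$. Hence $D_h$ lies between $D_h'/(1+\delta)$ and $D_h'$, where
$$D_h'=\sum_{j\le h}\mathbb E[L_j(u_j-\xi_j)]=\theta\sqrt{8\pi}\;\mathbb E\big[\mathbf 1[S>0]\,Q_h\big],\qquad Q_h=\frac1{\sqrt H}\sum_{j\le h}(u_j-\xi_j).$$

Consider any sequence with $H\to\infty$ and $h/H\to x$. The pair $(S,Q_h)$ is a sum of independent centered vectors of size $O(H^{-1/2})$, and its covariance matrix converges. By the central limit theorem it tends in law to a Gaussian pair. The first coordinate has variance $1$, and the covariance is
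$$\int_0^x\sigma=\frac{u(x)-u(0)}{2\theta}.$$
The variables $Q_h$ have bounded second moments, so $\mathbb E[\mathbf 1[S>0]Q_h]$ tends to this covariance divided by $\sqrt{2\pi}$. Thus $D_h\to u(x)-u(0)$. Every sequence of ratios $h/H$ has a convergent subsequence, which proves (11).

**Many types.** Give each of $N$ types an independent copy $\xi(c)$ of the sequence, with associated martingale $L(c)$. A node $s$ at depth $h$ is a value of the array $(\xi_j(c))_{j\le h,\,c\in\mathbb Z_N}$. Set
$$B_s(c)=\Pr(s)\frac{L_h(c)}{L_0},\qquad X_s(c)=E_s(c)=\xi_h(c)+\beta_h,\qquad\beta_h=D_h-(u_h-u_0)-\frac h{H^2}.$$
By the martingale property, the weights define a stopping problem of fixed length with $\kappa=1+\delta$. By (11), $\max_h|\beta_h|\to0$, so the payoffs lie in an interval of length $1+o(1)$. Since $L_h/L_0=1+O(\delta)$, we have
$$V_{\rm stop}=u(0)+o(1),\qquad V_{\rm go}=u(1)+o(1),$$
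and neither value depends on $N$.

At leaves, (5) holds with equality. At a node of depth $h<H$,
$$Y_s(c)=\mathbb E\Big[\frac{L_{h+1}(c)}{L_h(c)}\xi_{h+1}(c)\,\Big|\,\xi_1(c),\dots,\xi_h(c)\Big]+\beta_{h+1}.$$
For a node drawn according to $\Pr$, the differences $Y_s(c)-X_s(c)$ are therefore independent and identically distributed over $c$. Their mean is
$$u_{h+1}-(D_{h+1}-D_h)+\beta_{h+1}-u_h-\beta_h=-1/H^2 .$$
By the law of large numbers, we can choose $N=N(H)$ so that a random path contains a node violating (5) with probability at most $1/H$.

**Repair.** At each violating node with no violating ancestor, replace all payoffs at its strict descendants by the smallest payoff in the problem. That node and its descendants now satisfy (5), and the condition at every other node is unchanged. The value $V_{\rm stop}$ is unchanged, and $V_{\rm go}$ falls by $O(1/H)$. After rescaling, the gap is at least $\sin\theta-o(1)$. ∎

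**Lemma 4.** *There is a trap with two types and gap $\frac\kappa{\kappa+1}(1-\kappa^{-H})$.*

*Proof.* Use a path with nodes $h=1,\dots,H$, and read congruences modulo $2$. Set
$$B_h(c)=\frac{2}{\kappa+1}\,\kappa^{\,1-h+\mathbf 1[c\not\equiv h]},\qquad X_h(c)=\mathbf 1[c\equiv h],\qquad E_h(c)=\mathbf 1[c\not\equiv h].$$
The root weights average to $1$, and the ratio at each node is $\kappa$. Going from $h<H$ leads to $h+1$ with probability $1$ if $c\equiv h$, and with probability $\kappa^{-2}$ otherwise. Thus $Y_h(c)=\mathbf 1[c\not\equiv h]$ at every node, and (5) holds with equality.

We have $V_{\rm stop}=1/(\kappa+1)$. Always going pays $1$ unless node $H$ is reached with $c\equiv H$, so $V_{\rm go}=1-\kappa^{1-H}/(\kappa+1)$. Subtracting gives the stated gap. ∎

*Completion of the proofs of Theorems 4, 5 and 6.* By Lemma 1(a), the gap of any trap is a lower bound on $\bar F$, and the gap of any fixed-length trap is a lower bound on $F$.

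Lemma 2 then gives the lower bound in Theorem 4(a). For Theorem 4(b), take $0<\theta<\min\{\lambda/\sqrt{8\pi},\pi/2\}$. For large $H$ we have $1+\theta\sqrt{8\pi/H}\le\kappa_H$, so Lemma 3 gives $f\ge\sin\theta$. Letting $\theta$ increase to its limit completes Theorem 4.

Theorem 5 follows from Lemma 4, Theorem 3(b) and (1). Its last inequality uses $1-\tau\ge1/\kappa$.

Theorem 6 follows by applying Lemma 1(b), with $\zeta$ small enough, to the two-type traps of Lemmas 2 and 4. ∎
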